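# Lookahead Determines the Expressive Efficiency of Connectivity in Dilated ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohen, Tamari and Shashua showed that interconnecting two dilated convolutional networks gives an almost quadratic gap in width when the convolutional operator is a product. They left ReLU networks open. We treat the ReLU case, for general connectivity. With two connectivity schemes $G,G'$ of depth $L$ we associate an integer $\delta$, the lookahead needed to win a simple game on their graphs. We prove that $G'$ needs width about $2^\delta r$ to match the ReLU networks of width $r$ on $G$. The estimate is tight up to a constant when both schemes have boundedly many paths, and up to $2^{o(L)}$ when $G$ has $L^{o(1)}$ branches and $G'$ is arbitrary. The upper bound is an exact ReLU simulation with a pointwise head. The lower bound holds for uniform approximation to constant error, even if the layers of $G'$ are arbitrary continuous maps. A strict hierarchy follows. Two ReLU networks of constant width joined at $c$ layers compute functions of $N=2^L$ time steps for which any number of dilated networks, joined at fewer than $c$ layers, need total width $\Omega(N^{1/(2c+1)})$.

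## 1 Introduction

One architecture is *expressively efficient* with respect to another if it reproduces the other's functions at about the same size, while the converse requires a much larger size. For ReLU networks the efficiency of depth is well established (Telgarsky, 2016), and Safran (2026) recently showed that every additional layer can give an exponential saving. Much less is known about *connectivity*, the way in which parallel layers feed one another.

Cohen, Tamari and Shashua (2017) studied connectivity in the dilated convolutional networks behind WaveNet (van den Oord et al., 2016). They took two networks whose dilations are reversed in groups of $k$ layers, and connected them at layer $k$. They proved that functions realized in this way with $r$ channels can require $(r/2)^{2/(1+2^{1-k})}$ channels without the connection. Their proof bounds matricization ranks, and it applies to exact realization with a product operator. They left ReLU to future work, although their main experiment uses it. In that experiment accuracy rises as connections are added, which they explained heuristically.

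This leaves three questions. Is connectivity efficient for the activations used in practice? Does each further connection help? Given two connectivity schemes, what does it cost for one to match the other?

The related comparisons that we know of are multilinear. Buczyńska et al. (2015) and Garzón Mora and Haase (2026) compare individual tree tensor formats. Zhao et al. (2026) separate decomposable probabilistic circuits from those that follow one tree. Chatterjee et al. (2024) and Zhu and Ren (2026) give lower bounds for sums of tensors that have low rank across different partitions. These rank bounds do not constrain a ReLU network, since a single real channel can carry a dependence of unbounded rank.

We answer the three questions through one graph parameter. The lower bounds use topology in place of rank, and so need no assumption on weights or on the activation beyond continuity.

Several ingredients have precedents. The Borsuk–Ulam theorem limits a single continuous bottleneck in DeVore et al. (1989), and topological arguments give minimum widths for fully connected networks (Hanin and Sellke, 2017; Park et al., 2020). Counting real-valued messages goes back to Abelson (1980). Our cubes of inputs are inspired by multiparty communication complexity (Babai et al., 1992), and our hierarchy resembles the round hierarchies of that subject (Nisan and Wigderson, 1993). The game is a relative of buffered simulation for automata (Hutagalung et al., 2014). The new step is to control all the overlapping bottlenecks of a network at once, precisely enough to extract a winning strategy from any narrow approximating network.

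## 2 Summary of the Analysis and Contributions

In sec. 4 we describe connectivity by a graph whose edges are convolutional layers. Each path through the graph is an ordinary dilated network. In sec. 5 one player walks down $G$ while a second walks down $G'$, using only dilations that the first has already used. The smallest lag at which the second player can always finish is the lookahead $\delta(G,G')$.

Sec. 6 relates the game to width. A strategy with lag $d$ gives a simulation that stores $2^d$ time steps side by side (claim 6). Conversely, a narrow network that approximates certain explicit functions gives a strategy (prop. 7). The main contributions are as follows.

- We characterize the cost of matching one connectivity scheme by another (theorem 8). The parameter $\delta$ is computable in polynomial time.
- We settle the ReLU case for the networks of Cohen, Tamari and Shashua. Their connection is worth a factor $\Theta(2^k)$ in width against arbitrary continuous layers (corollary 9). For exact realization by plain ReLU networks, the gap is also super-linear in $r$ at fixed depth (theorem 11).
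- We show that each additional connection can give a gap exponential in the depth, whatever the number of competing networks (corollary 10).

## 3 Preliminaries

Write $[n]=\{1,\dots,n\}$. For $\sigma\in\{\pm1\}^p$ and $I\subset[p]$, put $\chi_I(\sigma)=\prod_{i\in I}\sigma_i$. Every function $h$ on $\{\pm1\}^p$ has a Fourier expansion $h=\sum_I\hat h(I)\chi_I$, where $\hat h(I)=2^{-p}\sum_\sigma h(\sigma)\chi_I(\sigma)$. If $h$ depends only on $\chi_{I_1},\dots,\chi_{I_n}$, its expansion is supported on symmetric differences of these sets.

We use two standard topological facts.

**Lemma 1.** Let $F_1,\dots,F_M$ be continuous real functions on $S^{n_1}\times\dots\times S^{n_q}$. Suppose each is even or odd in every variable, and odd in at least one. If, for every $j$, at most $n_j$ of them have $j$ as their first odd variable, then they have a common zero.

*Proof.* Let $\ell_i$ be the sum of the indeterminates $y_j$ over the odd variables of $F_i$. The Borsuk–Ulam theorem for products of spheres gives a common zero whenever
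$$\prod\nolimits_i\ell_i\ne0\quad\text{in }\ \mathbb F_2[y_1,\dots,y_q]/(y_1^{n_1+1},\dots,y_q^{n_q+1})$$
(Fadell and Husseini, 1988; Ramos, 1996; see also Chan et al., 2019). Indeed, this product is the top Stiefel–Whitney class of the bundle over $\prod_j\mathbb{RP}^{n_j}$ of which $(F_i)_i$ is a section. Its lexicographically leading monomial has degree at most $n_j$ in each $y_j$, so it is nonzero. ∎

**Lemma 2.** For $n<D$ there is a continuous odd map from $S^n$ into the set of points of $[-1,1]^D$ with at most $n$ coordinates different from $\pm1$.

*Proof.* This set is the $n$-skeleton of the cube, so it is $(n-1)$-connected. Send $S^0$ to two opposite vertices. For $j\le n$, extend from $S^{j-1}$ to one hemisphere of $S^j$ by connectivity, and to the other by oddness. ∎

## 4 Dilated Convolutional Networks

### 4.1 Connectivity Schemes

A network of depth $L$ reads $N=2^L$ time steps. We index them by $z\in\{0,1\}^L$, which stands for the lag $\sum_az_a2^{a-1}$. A size-2 convolution with dilation $2^{a-1}$ merges two positions that differ in bit $a$.

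**Definition 3.** A *scheme* of depth $L$ is a finite directed acyclic multigraph with one source $o$ (the output) and one sink (the input). Its edges carry labels in $[L]$, and every source-to-sink path uses each label exactly once.

Edges point from the output towards the input, and *path* always means a source-to-sink path. The prefix of a path $\pi$ with $t$ edges is $\pi_{\le t}$, with $\pi_{\le t}=\pi$ for $t>L$. The set of labels on a prefix $\rho$ is $A(\rho)$. It depends only on the last vertex $v$ of $\rho$, so we also write $A(v)$. The *level* of $v$ is $|A(v)|$.

The WaveNet baseline is a single path with labels $L,\dots,1$. An unconnected ensemble is a union of paths that share only their endpoints. Interconnecting two networks glues two vertices with the same set $A(v)$.

### 4.2 Networks on a Scheme

A *unit* is a pair $(v,\alpha)$ with $\alpha\in\{0,1\}^{A(v)}$. Its *receptive field* is the set of $z$ that extend $\alpha$. For an edge $v\to v'$, let $\alpha0$ and $\alpha1$ be the two extensions of $\alpha$ to $A(v')$. We say that $(v,\alpha)$ *reads* $(v',\alpha0)$ and $(v',\alpha1)$, through taps $0$ and $1$.

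Each unit holds a vector $h_v(\alpha)\in\mathbb R^{r_v}$, where $r_v\ge0$. At the sink this is the input $x(z)$, whose entries lie in $[-1,1]$. The *width* of a network is the largest total $\sum_vr_v$ over a level, including the input level. Width therefore counts all branches together.

In a **ReLU network**, each edge $e:v\to v'$ computes
$$h_e(\alpha)=\mathrm{ReLU}\big(M_e^0h_{v'}(\alpha0)+M_e^1h_{v'}(\alpha1)+c_e\big),$$
with weights shared across $\alpha$. The vector $h_v(\alpha)$ concatenates these over the edges leaving $v$, and the output is an affine function of $h_o$. Cohen, Tamari and Shashua exchange half of the channels at a connection, which is equivalent to concatenation up to a factor of two in width.

In a **continuous network**, each $h_v(\alpha)$ is an arbitrary continuous function of the vectors that the unit reads, and $h_o$ is the scalar output. The function may vary with $\alpha$. This covers all continuous activations, gating, residual blocks, and any number of size-1 convolutions of any internal width.

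**Definition 4.** $W(G,G';r)$ is the least $W$ with the following property. Every ReLU network on $G$ of width at most $r$, with output in $[-1,1]$, is uniformly approximated to within $1/2$ by a continuous network on $G'$ of width at most $W$.

Since the input may have $r$ channels, $W(G,G';r)\ge r$.

## 5 Lookahead

**Definition 5.** Let $d\ge0$, and let $\Phi$ map a set $\Pi$ of paths of $G$ to paths of $G'$. It is *$d$-causal* if $\Phi(\pi)_{\le t}$ depends only on $\pi_{\le t+d}$, for every $t$. It is a *$d$-strategy* if in addition
$$A(\Phi(\pi)_{\le t})\subset A(\pi_{\le t+d})\qquad\text{for all }\pi\in\Pi\text{ and all }t.\tag{1}$$
The *lookahead* $\delta(G,G')$ is the least $d$ for which there is a $d$-strategy on all paths of $G$.

Any constant map is an $(L-1)$-strategy, so $\delta<L$.

The lookahead can be found by backward induction. Consider vertices $w$ of $G'$ at level $t$ and $v$ of $G$ at level $\min\{t+d,L\}$. Call $(v,w)$ good if $A(w)\subset A(v)$ and either $t=L$, or every successor of $v$ forms a good pair with some successor of $w$. Here the sink counts as its own successor. A $d$-strategy exists exactly when all pairs with $t=0$ are good.

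**Example.** Let $k\ge2$, and let $L\ge2k$ be a multiple of $k$. Let $\mathcal N$ be the baseline, and let $\bar{\mathcal N}$ reverse its dilations in groups of $k$ layers. Write $G_{\rm sep}$ for the unconnected pair. Write $G_{\rm mix}$ for the pair connected after layer $k$, counted from the input, and possibly after other multiples of $k$. Clearly $\delta(G_{\rm sep},G_{\rm mix})=0$. We show that
$$\delta(G_{\rm mix},G_{\rm sep})=k-1.$$

All paths list the same groups in the same order, so any constant map is a $(k-1)$-strategy. For the converse, let $G_0\subset G_{\rm mix}$ consist of the two paths that follow $\mathcal N$ down to the lowest connection. They share $L-k\ge k-1$ initial edges. A $(k-2)$-causal map therefore sends them to paths with the same first edge, which in $G_{\rm sep}$ are the same path. The label in position $L-k+1$ of that path comes last in one of the two paths of $G_0$, which violates (1). Thus $\delta(G_0,G_{\rm sep})=k-1$ as well.

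## 6 Expressive Efficiency Analysis

A unit at level $t$ has room for the values of $2^d$ units at level $t+d$ if it is $2^d$ times wider. It can compute such a value directly when its receptive field contains that of the simulated unit, which is condition (1). This gives the upper bound.

**Claim 6.** Let $d\le L$, and suppose there is a $d$-strategy on all paths of $G$ whose image has $Q$ paths. Then every ReLU network of width $r$ on $G$ is computed exactly by a ReLU network of width at most $2Q\,2^dr$ on $G'$, followed by a head of $d$ pointwise ReLU layers of width at most $2^dr$. In particular, $W(G,G';r)\le2Q\,2^dr$.

*Proof sketch (complete proof in app. A.1).* The lowest $d$ layers of $G'$ copy the input. Each later layer performs one layer of $G$ at $2^d$ positions, and the head performs the last $d$ layers of $G$.

For the converse we must rule out every other way of computing the same functions, including those that spread encoded information over many branches. We do so by testing condition (1) at selected prefixes.

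Fix $d\ge0$, a nonempty set $\Pi$ of paths of $G$, and a set $\Gamma$ of prefixes of these paths with lengths between $1$ and $L-1$. A $d$-causal map $\Phi$ on $\Pi$ *passes* $\Gamma$ if
$$A(\Phi(\pi)_{\le t})\subset A(\rho)\quad\text{whenever }\rho\in\Gamma\text{ is a prefix of }\pi\text{ and }|\rho|\ge t+d.$$
For $B\subset[L]$ and $\alpha\in\{0,1\}^B$, let $\nu(\alpha)$ count the pairs $(\rho,j)\in\Gamma\times\{0,1\}$ such that $|\rho|\le|B|+d$ and $\alpha$ equals $j$ throughout $B\setminus A(\rho)$. Put
$$p=|\Pi|+2|\Gamma|,\qquad\mu=\max_{B\subset[L]}\ 2^{-|B|}\sum_{\alpha\in\{0,1\}^B}2^{|\Pi|+\nu(\alpha)}\ \le\ 2^p.$$

**Proposition 7.** If $r\ge3p$ and
$$W(G,G';r)\le\frac{2^dr}{48p^2\mu},$$
then some $d$-causal map from $\Pi$ to the paths of $G'$ passes $\Gamma$.

*Proof sketch (complete proof in app. A.2).* The hard function averages over taps and multiplies across branches. At each tested prefix it also multiplies by the first and last inputs of the receptive field. We build a family of test inputs on which it is close to a product of $p$ signs. Lemma 1 selects a member of the family on which no unit at level $t$ reports anything finer than the values at level $t+d$. If the output still sees all $p$ signs, tracing how they reach it gives the causal map.

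The hard functions are $p$-Lipschitz in the maximum norm, and they depend only on $\Pi$, $\Gamma$ and $r$. Three choices of tests give the main theorem.

**Theorem 8.** Let $G,G'$ be schemes of depth $L$ with $P$ and $P'$ paths. Write $\delta=\delta(G,G')$ and $W=W(G,G';r)$. All implied constants below are absolute.

1. If $r\ge9PP'$, then
$$2^{\delta-O(PP')}\ \le\ W/r\ \le\ 2P\cdot2^\delta.$$
2. If $r\ge3L$, then for any $P'$,
$$L^{-2}\,2^{\delta-O(P+\sqrt{P\delta})}\ \le\ W/r\ \le\ 2P\cdot2^\delta.$$
3. If $r\ge3L$ and $G$ has at most $b$ vertices per level, where $2\le b\le L^{1/4}$, then for any $P$ and $P'$,
$$\big|\log_2(W/r)-\delta\big|=O\!\left(\frac{L\log b}{\log L}\right).$$

The proof is in app. A.3. Part 1 gives $W=\Theta(2^\delta r)$ when the numbers of networks and connections are fixed. Part 2 shows that, for bounded $P$ and arbitrary $G'$, the overhead $W/r$ is polynomial in the depth exactly when $\delta=O(\log L)$. Part 3 gives $W/r=2^\delta N^{\pm o(1)}$ for a mixture of $L^{o(1)}$ networks with any number of connections, again against arbitrary $G'$.

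**Corollary 9.** For the example of sec. 5 and $r\ge36$, we have $W(G_{\rm mix},G_{\rm sep};r)=\Theta(2^kr)$.

*Proof.* For the lower bound, apply theorem 8(1) to $G_0$, with $P=P'=2$. For the upper bound, apply claim 6 to a constant map. ∎

When $L=2k$, a connected ReLU network with $O(L)$ parameters thus forces width $\Omega(\sqrt N)$ on the unconnected pair. This holds even if the outputs of the pair are combined by an arbitrary continuous function.

We next allow the competitor to choose its own dilations and any number of networks. A scheme is *connected at level $t$*, for $1\le t<L$, if some vertex of level $t$ has more than one outgoing edge. Let $c\ge1$, let $k\ge2$ be even, and let $L=ck+k/2$. The scheme $H_c$ consists of the baseline and a second network that reverses each of its lowest $c$ groups of $k$ layers. The two are joined after layers $k,2k,\dots,ck$, so $H_c$ is connected at exactly $c$ levels.

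**Corollary 10.** If $G'$ is connected at fewer than $c$ levels and $r\ge18$, then
$$W(H_c,G';r)=\Omega\big(N^{1/(2c+1)}\,r\big),$$
with an absolute constant. A suitable single path $G'$ attains this order.

*Proof.* Note that $N^{1/(2c+1)}=2^{k/2}$. The connections of $H_c$ lie at the levels $\ell_g=k/2+(g-1)k$, for $g\in[c]$. Put $d=k/2-1$. The intervals $[\ell_g-d,\ell_g]$ are disjoint and lie in $[1,L-1]$. Hence $G'$ has no connection in one of them, say $[\ell-d,\ell]$.

Let $\Pi$ consist of two paths that share their first $\ell$ edges and take the next $k$ labels in opposite orders. Let $\Gamma$ consist of their two prefixes of length $\ell+k/2$, so that $p=6$.

The two images under a $d$-causal map agree down to level $\ell-d$. As $G'$ offers no choice in the interval, they agree down to level $t=\ell+1$. Since $t+d=\ell+k/2$, passing $\Gamma$ would put $\ell+1$ labels in both tested prefixes. These share only $\ell$ labels, so prop. 7 gives the lower bound.

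For the upper bound, let $G'$ traverse each group from the middle outwards. Its $t$-th label in a group is among the first $t+k/2$ of either order. Claim 6 then applies with $d=k/2$ and $Q=1$. ∎

So for matching $H_c$, any number of networks with $c-1$ connections do no better, up to a constant, than one well-chosen network. For $c=1$, a connected pair of constant width forces total width $\Omega(N^{1/3})$ on every unconnected ensemble.

Claim 6 shows that at fixed depth the gap is linear in $r$ once a pointwise head is allowed. Without the head it is super-linear, which gives a direct ReLU counterpart of the almost quadratic gap for products.

**Theorem 11.** Let $2\le k<L$. Let $\bar{\mathcal N}$ be a path whose lowest $k$ layers reverse those of the baseline $\mathcal N$, and connect the two after layer $k$. For every even $m\ge2$, the connected pair has a ReLU network of width at most $2m+2$ with the following property. If its function equals a sum of ReLU networks on $\mathcal N$ and $\bar{\mathcal N}$, each of width at most $R$, then
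$$R+1\ \ge\ (m^L/4)^{1/(L-k+1)}.$$

The proof, in app. A.4, uses a homogeneous form of the sawtooth of Telgarsky (2016). The exponent of $m$ is $2k/(k+1)$ for $L=2k$, and $(k+1)/2$ for $L=k+1$.

## 7 Conclusion

In dilated networks, the value of a connection is governed by the choice of dilations that it allows a network to postpone. Each step of lookahead needed in its absence roughly doubles the required width, whatever continuous activation the competitor uses. Two designs can therefore be compared by solving a small game on their graphs.

The results have three limits. First, they assert the existence of hard functions and concern uniform error. Bounds on mean error would need further assumptions, since one continuous channel can encode a fine quantization of its whole receptive field outside a set of small measure. Second, each path uses each dilation once, so repeated dilation stacks are not covered. Third, theorem 8 does not determine the exponent for general target schemes with $L^{\Omega(1)}$ branches.

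## Appendix A. Deferred Proofs

### A.1 Proof of Claim 6

Let $\Phi$ be the strategy. Call $(v,w)$ *linked* if, for some $\pi$ and $t$, the prefix $\pi_{\le t+d}$ ends at $v$ and $\Phi(\pi)_{\le t}$ ends at $w$. By (1), $A(w)\subset A(v)$.

We build vectors $h'_w$ on $G'$, from the input upwards, with the following property. For every linked pair $(v,w)$ and every extension $\beta$ of $\alpha$ to $A(v)$, the vector $h_v(\beta)$ is a linear function of $h'_w(\alpha)$. This linear function depends on $\beta$ only through its restriction to $A(v)\setminus A(w)$, so weights can be shared across $\alpha$. The property holds at the sink.

Let $(v,w)$ be linked through $\pi$, with $w$ at level $t<L$. If $t+d\ge L$, then $v$ is the sink. The next edge of $\Phi(\pi)$ copies the $2^{L-t}\le2^d$ inputs of the receptive field, as $\mathrm{ReLU}(\pm x(z))$.

Otherwise, take any edge $e:v\to v'$ and a path $\tilde\pi$ that continues $\pi_{\le t+d}$ by $e$. By causality $\Phi(\tilde\pi)$ passes through $w$. If $e':w\to w'$ is its next edge, then $(v',w')$ is linked. Each of $\beta0$ and $\beta1$ restricts on $A(w')$ to $\alpha0$ or $\alpha1$, in a way that does not depend on $\alpha$. Hence $h_e(\beta)$ is the ReLU of an affine function of $h'_{w'}(\alpha0)$ and $h'_{w'}(\alpha1)$. We place these channels on $e'$.

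The vertices linked to a given $w$ lie in one level of $G$, so $w$ receives at most $2\cdot2^dr$ channels. At most $Q$ vertices per level of $G'$ are linked. The output vertex of $G'$ is linked to every vertex of level $d$ in $G$, so it holds all values of that level. The head evaluates the remaining $d$ levels. ∎

### A.2 Proof of Proposition 7

We may assume that the paths of $\Pi$ share their first edge. Otherwise, partition $\Pi$ and $\Gamma$ by first edge. This does not increase $p$ or $\mu$, and causal maps on the parts combine into a causal map on $\Pi$.

**Step 1: the hard function.** Let $\mathcal T$ be the tree of all prefixes of paths in $\Pi$, rooted at the empty prefix $\varnothing$. Give each $\rho\in\Gamma$ two additional children $\rho^0,\rho^1$, which are leaves called *corners*. The depth of a prefix is its length, and $\rho^j$ has depth $|\rho|+1$. The tree has $p$ leaves.

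Let $\zeta$ interpolate linearly between the values $\zeta(i)=(-1)^i$ at the integers, and put
$$\mathrm{Par}(y_1,\dots,y_n)=\zeta\Big(\sum\nolimits_i\tfrac{1-y_i}2\Big).$$
This function takes values in $[-1,1]$, equals $\prod_iy_i$ on signs, and is 1-Lipschitz in each argument. On $[-1,1]^n$ it is an affine combination of $n$ ReLUs. For $n=1$ it is the identity there.

Take one input channel $x_\lambda$ for each leaf $\lambda$. For $\pi\in\Pi$, set $Z_\pi(z)=x_\pi(z)$. For a shorter prefix $\rho$ and $\alpha\in\{0,1\}^{A(\rho)}$, let $Z_\rho(\alpha)$ be $\mathrm{Par}$ applied to one argument per child of $\rho$:

- $\tfrac12\big(Z_{\rho'}(\alpha0)+Z_{\rho'}(\alpha1)\big)$ for a child $\rho'$ that is a prefix;
- $x_{\rho^j}(\alpha j\cdots j)$ for a corner $\rho^j$, where $\alpha j\cdots j$ extends $\alpha$ by the constant $j$.

Let $m=\lfloor r/(3p)\rfloor\ge r/(6p)$, and let $f$ be the average of $m$ copies of $Z_\varnothing$ on separate channels. Then $|f|\le1$, and $f$ is $p$-Lipschitz in the maximum norm.

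We realize one copy on $G$ as follows. Each corner value is copied up to the last vertex of its prefix, along a fixed continuation and always through tap $j$. This takes one channel, $\mathrm{ReLU}(x+1)$. The last edge of each nonempty prefix $\rho$ gets channels of which $Z_\rho(\alpha0)$ and $Z_\rho(\alpha1)$ are affine functions. If $\rho$ has $n$ children, $2n$ channels suffice, because all arguments of $\mathrm{Par}$ are affine in the vectors that the edge reads. A full path needs two channels. The root has a single child, so $Z_\varnothing$ is affine in $h_o$.

There are at most $p$ nodes at each depth and at most $p$ corners. One copy therefore has width at most $3p$, and $f$ has width at most $r$. By hypothesis, some continuous network on $G'$ approximates $f$ to within $1/2$ and has width $W$ satisfying
$$W\mu\le\frac{2^dm}{8p}.\tag{2}$$
Fix this network, and write $h_U$ for the vector at its unit $U$.

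**Step 2: test inputs.** Designate one child of every internal node of $\mathcal T$ as *first*. Let $\mathrm{lead}(\tau)$ be the leaf reached from $\tau$ by following first children.

For each of the $p-1$ non-first children $\tau$, with parent $\rho$, introduce a *parameter*
$$s_\tau\in[-1,1]^{\{0,1\}^{A(\rho)}\times[m]}.$$
Its *level* is $|\rho|$. We regard it as a function of a position $z$ and a copy $i\in[m]$. Using lemma 2, let $s_\tau$ be a continuous odd function of a point on a sphere of dimension
$$n_\tau=\Big\lfloor\frac{m2^{|\rho|}}{8p}\Big\rfloor,$$
such that at most a fraction $1/(8p)$ of its entries differ from $\pm1$.

Define $u_\varnothing=1$. For a child $\tau$ of $\rho$, define
$$u_\tau=\begin{cases}s_\tau&\text{if }\tau\text{ is not first},\\[2pt]u_\rho\prod_{\tau'}s_{\tau'}&\text{if }\tau\text{ is first},\end{cases}$$
where $\tau'$ ranges over the other children of $\rho$. Thus $u_\tau$ depends on $z$ only through the bits in $A(\rho)$.

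Give each leaf a support. Let $S_\pi=\{0,1\}^L$, and let $S_{\rho^j}$ be the set of $z$ equal to $j$ outside $A(\rho)$. For signs $\sigma\in\{\pm1\}^p$ indexed by the leaves, the test input $x(\sigma,s)$ is
$$x_\lambda(z,i)=\sigma_\lambda\,u_\lambda(z,i)\,\mathbf 1[z\in S_\lambda].$$

The parameter $s_\tau$ occurs in exactly two of the leaf functions $u_\lambda$, namely those of $\mathrm{lead}(\tau)$ and $\mathrm{lead}(\rho)$. Negating $s_\tau$ therefore has the same effect on the input as negating these two signs. We say that $s_\tau$ *separates* a set of leaves if the set contains exactly one of these two leaves.

Let $\Lambda(\tau)$ be the set of leaves at or below $\tau$, and write $\chi_\tau=\chi_{\Lambda(\tau)}$. We claim that
$$\big|f(x(\sigma,s))-\chi_\varnothing(\sigma)\big|\le\tfrac14.\tag{3}$$

If all entries of $s$ are signs, the product of $u_\tau$ over the children of $\rho$ is $u_\rho$. Induction then gives $Z_\rho=\chi_\rho(\sigma)u_\rho$, so $f=\chi_\varnothing(\sigma)$.

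In general, round each entry of $s$ to a nearest sign. Each parameter changes by at most $1/(8p)$ in mean absolute value, and it occurs in two leaves. The mean absolute changes of the $u_\lambda$ therefore sum to at most $1/4$. By the Lipschitz property of $\mathrm{Par}$, the mean absolute change at a node is at most the sum of those at its children. This proves (3).

**Step 3: what a unit may report.** A leaf $\lambda$ is *visible* to a unit of $G'$ if $S_\lambda$ meets its receptive field. A corner $\rho^j$ is visible to $(w,\alpha)$ exactly when $\alpha$ equals $j$ throughout $A(w)\setminus A(\rho)$.

For a unit $U$ at level $t$, define three sets of nodes of $\mathcal T$, starting from the input units:

- $J(U)$ is the set of visible leaves if $t=L$. Otherwise it is the union of $K(U')$ over the units $U'$ that $U$ reads.
- $\bar J(U)$ is obtained from $J(U)$ by repeatedly adding internal nodes all of whose children are present.
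- $K(U)$ consists of the nodes of $\bar J(U)$ of depth at most $t+d$.

By induction, all leaves at or below a node of $\bar J(U)$ are visible to $U$. Also, the nodes of $J(U)$ have depth at most $t+d+1$.

We will choose $s$ so that, for every unit $U$,
$$h_U(x(\sigma,s))\text{ depends on }\sigma\text{ only through }\big(\chi_\tau(\sigma)\big)_{\tau\in K(U)}.\tag{4}$$

**Step 4: choosing the parameters.** Let $U=(w,\alpha)$ have level $t$, with $t+d<L$. Let $\mathcal I(U)$ be the family of symmetric differences of the sets $\Lambda(\tau)$, $\tau\in J(U)$.

Every member of $\mathcal I(U)$ is a union of pairwise disjoint sets of two kinds: the sets $\Lambda(\rho)$ for prefixes of length $t+d+1$, and single visible corners $\rho^j$ with $|\rho|\le t+d$. This has two consequences. First, $|\mathcal I(U)|\le2^{|\Pi|+\nu(\alpha)}$. Second, no parameter of level greater than $t+d$ separates a member of $\mathcal I(U)$.

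For each $I\in\mathcal I(U)$ that is separated by some parameter of level $t+d$, impose the equations
$$\sum_\sigma\chi_I(\sigma)\,h_U(x(\sigma,s))=0,\tag{5}$$
one per channel of $U$. The left side is continuous on the product of spheres. It is odd in the parameters that separate $I$ and even in the others.

Order the parameters by decreasing level. The first odd variable of (5) then has level exactly $t+d$. By (2), the number of equations coming from level $t$ is at most
$$W2^t\mu\le\frac{m2^{t+d}}{8p}.$$
This number is an integer, so it is at most $n_\tau$ for every parameter of level $t+d$. Lemma 1 gives one $s$ that satisfies (5) for all units at once. Fix it.

We prove (4) by induction from the input. The vector $h_U$ is a function of $(\chi_\tau)_{\tau\in J(U)}$, directly if $t=L$ and by the induction hypothesis otherwise. If $t+d\ge L$, then $J(U)\subset K(U)$ and we are done.

Suppose $t+d<L$, and let $I$ have a nonzero Fourier coefficient in $h_U$. Then $\chi_I=\prod_{\tau\in J_0}\chi_\tau$ for some $J_0\subset J(U)$. By (5), no parameter of level $t+d$ separates $I$.

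Let $\rho$ be the parent of a node of $J_0$ of depth $t+d+1$. Since $J_0$ has no deeper nodes, every child $\tau$ of $\rho$ satisfies
$$\mathbf 1[\mathrm{lead}(\tau)\in I]\equiv\mathbf 1[\tau\in J_0]+\#\{\text{nodes of }J_0\text{ at or above }\rho\}\pmod2.$$
The left side is the same for all children, because no parameter at $\rho$ separates $I$. Hence all children of $\rho$ lie in $J_0$. It follows that $\rho\in K(U)$, and we may replace their product by $\chi_\rho$.

After all such replacements, $\chi_I$ is a product of characters $\chi_\tau$ with $\tau\in K(U)$. This proves (4).

**Step 5: reading off the causal map.** Let $U_0$ be the output unit. We first show that $\varnothing\in K(U_0)$.

An internal node outside $K(U_0)$ has a child outside $K(U_0)$. So if $\varnothing\notin K(U_0)$, there is a leaf $\lambda$ with no node of $K(U_0)$ at or above it. By (4), negating $\sigma_\lambda$ leaves the output unchanged. By (3), it changes $f$ by at least $3/2$. This contradicts approximation to within $1/2$.

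Now fix $\pi\in\Pi$. We construct units $U_t$ at level $t$, and prefixes $\tau_t\in K(U_t)$ of $\pi$, starting with $\tau_0=\varnothing$. Suppose $U_t$ and $\tau_t$ are given, with $t<L$. Some prefix of $\pi$ lies in $J(U_t)$. Otherwise, induction upwards from the leaf $\pi$ would show that none lies in $\bar J(U_t)$.

Let $\tau_{t+1}$ be the shortest such prefix. In a fixed order, take the first edge and tap through which $U_t$ reads a unit $U_{t+1}$ with $\tau_{t+1}\in K(U_{t+1})$. Let $\Phi(\pi)$ be the path formed by the chosen edges.

Since $|\tau_{t+1}|\le t+1+d$, each choice is determined by $U_t$ and $\pi_{\le t+1+d}$. So $\Phi$ is $d$-causal.

Finally, let $\rho\in\Gamma$ be a prefix of $\pi$ with $|\rho|\ge t+d$, and write $U_t=(w,\alpha)$. Then $\tau_t$ is a prefix of $\rho$, so both corners of $\rho$ are visible to $U_t$. Thus $\alpha$ equals both $0$ and $1$ throughout $A(w)\setminus A(\rho)$, and this set is empty. Hence $\Phi$ passes $\Gamma$. ∎

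### A.3 Proof of Theorem 8

The upper bounds in parts 1 and 2 are claim 6. For each lower bound we choose $d$, $\Pi$ and $\Gamma$ so that a map passing $\Gamma$ would yield a $(\delta-1)$-strategy. Prop. 7 then gives
$$W>\frac{2^dr}{48p^2\mu}.$$
If the chosen $d$ is negative, the stated bound already follows from $W\ge r$.

**Part 1.** Let $d=\delta-1$, and let $\Pi$ contain all paths. For each pair of paths $(\pi,\pi')$ such that $A(\pi'_{\le t})\not\subset A(\pi_{\le t+d})$ for some $t$, choose one such $t$ and put $\pi_{\le t+d}$ in $\Gamma$. Necessarily $1\le t+d<L$. A map that passes $\Gamma$ uses none of these pairs, so it is a $d$-strategy. Here $p\le3PP'$ and $\mu\le2^p$, which gives the bound.

**Evenly spaced tests.** For the other parts, fix an integer $\kappa\ge1$. Let $\Gamma$ contain all prefixes of paths in $\Pi$ whose length is a positive multiple of $\kappa$ below $L$. Rounding $t+d$ up to a multiple of $\kappa$ shows that a $d$-causal map passing $\Gamma$ is a $(d+\kappa-1)$-strategy on $\Pi$.

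**Part 2.** Let $\Pi$ contain all paths, and put $\kappa=4P+\lceil\sqrt{P\delta}\rceil$ and $d=\delta-\kappa$. If $d\ge0$, then $4P\le L$, and so $p\le P+2PL/\kappa\le L$. It remains to bound $\mu$.

Fix $B$ with $|B|=t$, and choose $\alpha$ uniformly. Tested lengths in $(t,t+d]$ contribute at most $2P(d/\kappa+1)$ to $\nu(\alpha)$.

List the tested lengths that are at most $t$ as $\ell_0>\ell_1>\cdots$. A prefix $\rho$ of length $\ell_i$ has $|B\setminus A(\rho)|\ge i\kappa$. Length $\ell_i$ therefore contributes with probability at most $2P\,2^{-i\kappa}$. If $i$ is the largest index that contributes, these lengths contribute at most $2P(i+1)$ in total. Since $\kappa\ge4P$,
$$\mu\le2^{3P+2Pd/\kappa}\Big(1+\sum_{i\ge0}2P\,2^{-i\kappa}\,2^{2P(i+1)}\Big)=2^{O(P+\sqrt{P\delta})}.$$
This gives the bound.

**Part 3.** Put $q=\lfloor\log L/(4\log b)\rfloor\ge1$ and $\kappa=\lceil L/q\rceil$. Call a level a *checkpoint* if it is a multiple of $\kappa$ or equals $L$. For each two vertices at consecutive checkpoints that are joined by a route, fix one such route.

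Let $\pi^\circ$ be the path that visits the checkpoint vertices of $\pi$ along the fixed routes, and let $\Pi$ be the set of all $\pi^\circ$. Then $|\Pi|\le b^q$. For every $t$, the prefix $\pi^\circ_{\le t}$ is determined by $\pi_{\le t+\kappa}$, and $A(\pi^\circ_{\le t})\subset A(\pi_{\le t+\kappa})$. Hence a $d'$-strategy $\Phi$ on $\Pi$ gives the $(d'+\kappa)$-strategy $\pi\mapsto\Phi(\pi^\circ)$ on all paths, whose image has at most $b^q$ paths.

Apply this to an optimal strategy restricted to $\Pi$. Claim 6, with lookahead $\min\{\delta+\kappa,L\}$, gives $W\le2b^q2^{\delta+\kappa}r$.

For the lower bound take $d=\delta-2\kappa$. A map passing $\Gamma$ would give a $(\delta-1)$-strategy on all paths. Moreover $p\le2qb^q\le b^{2q}\le\sqrt L$ and $\mu\le2^p$. Both bounds on $\log_2(W/r)$ thus differ from $\delta$ by $O(\kappa+\sqrt L)=O(L\log b/\log L)$. ∎

### A.4 Proof of Theorem 11

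For $s\in[0,1]$, let $\theta_n(s)=\mathrm{dist}(ns,2\mathbb Z)$. This sawtooth has $n$ linear pieces, and $\theta_m\circ\theta_n=\theta_{mn}$. For $0\le u\le y$ with $y>0$, the function $y\,\theta_m(u/y)$ is a linear combination of $\mathrm{ReLU}(u-iy/m)$ for $0\le i<m$. One layer with $m+1$ channels therefore implements
$$T(u,y)=\big(y\,\theta_m(u/y),\,y\big).$$

Use scalar inputs. In each branch, the first layer applies $T$ to its two taps, and layers $2,\dots,k$ apply $T$ to the pair at tap $0$. Layer $k+1$ of $\mathcal N$ adds the pair from $\mathcal N$ at tap $0$ to the pair from $\bar{\mathcal N}$ at tap $1$, and applies $T$. Each remaining layer of $\mathcal N$ applies $T$ to the pair at tap $0$. The output is the first coordinate of the last pair.

Set the inputs at lags $0,\ 1,\ 2^k,\ 2^k+2^{k-1}$ to $\varepsilon s,\ \varepsilon,\ \varepsilon s',\ \varepsilon$, where $s,s'\in[0,1]$ and $0<\varepsilon\le1$. Set all other inputs to zero. The output is
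$$f(s,s')=2\varepsilon\,\theta_{m^{L-k}}\Big(\tfrac12\big(\theta_{m^k}(s)+\theta_{m^k}(s')\big)\Big).$$
The outer sawtooth makes $f$ non-differentiable along segments of slope $\pm1$. For almost every $s$, each of the $m^k$ pieces of $\theta_{m^k}(s')$ crosses $m^{L-k}/2$ of these segments. Their total length is therefore $\sqrt2\,m^L/2$.

Suppose $f=F+\bar F$, where $F$ and $\bar F$ come from the two unconnected networks. In $\mathcal N$, the unit of layer $k-1$ that sees lag $2^k$ sees none of the other three lags. Its vector is a piecewise linear function of $\varepsilon s'$ alone, and so is affine in $s'$ once $\varepsilon$ is small enough.

Each of the remaining $L-k+1$ layers has one unit that depends on $s'$, and it multiplies the number of linear pieces by at most $R+1$. Thus for every fixed $s$, the function $F$ has at most $B=(R+1)^{L-k+1}$ pieces in $s'$. The same argument with lag $0$ shows that, for small $\varepsilon$ and every fixed $s'$, the function $\bar F$ has at most $B$ pieces in $s$.

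Across a crease of slope $\pm1$, the gradient of a continuous piecewise linear function jumps in both coordinates. So almost every line of fixed $s$ crosses at most $B$ such creases of $F$, and their total length is at most $\sqrt2B$. The same holds for $\bar F$, using lines of fixed $s'$. Together these creases cover the segments of $f$, apart from finitely many points. Hence $m^L/2\le2B$, as claimed. ∎
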